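\documentclass[conference,letterpaper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsfonts, mathtools}
\usepackage{cite}
\usepackage{amsthm}
\newtheoremstyle{normalstyle}{}{}{\normalfont}{}{\normalfont}{.}{ }{}
\theoremstyle{normalstyle}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{remark}{\textit{Remark}}
\newtheorem{example}{\textit{Example}}
\newtheorem{corollary}{\textit{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\li}{\operatorname{li}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{The Models on Which the BHHJ Estimator\\ Is Fully Efficient}
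\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical model carries the Fisher-Rao metric and also the $\alpha$-Fisher information metric of the Basu-Harris-Hjort-Jones (BHHJ) divergence. The asymptotic covariance of the BHHJ estimator is never below the classical Cram\'er-Rao bound. For every $\alpha\neq0$ and every finite alphabet, we find all models on which the two are equal. They arise by tying some probabilities together and fixing some local maxima of an explicit sum of deformed logarithmic integrals. These maxima form coordinates in which both metrics are diagonal. Exactly $\binom{d-1}{k}$ maximal efficient models of dimension $k$ pass through each distribution on $d$ letters with distinct probabilities. Apart from models defined by ties alone, none is an exponential family and none is efficient for a second nonzero $\alpha$. On five or more letters, we also determine which Bregman divergences with analytic monotone weight have such a supply of efficient models.
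\end{abstract}

\section{Introduction}
\label{sec:intro}
Information geometry studies a statistical model through the Riemannian metrics that divergences induce on it \cite{AN,Eguchi92}. The Kullback-Leibler divergence leads to the Fisher-Rao metric and the Cram\'er-Rao lower bound (CRLB). Starting from the BHHJ divergence \cite{BHHJ}, Dhadumia and Kumar \cite{DK25} obtained the $\alpha$-Fisher information metric and a generalized CRLB. They showed that an estimator attaining their bound has a covariance of the same form as the asymptotic covariance of the BHHJ estimator. A model thus has two metrics and two benchmarks for covariance. We ask on which models the benchmarks agree.

Let $\cX$ be a set of $d$ letters and $\cP$ the simplex of strictly positive distributions on $\cX$. A \textit{model} is a connected $C^1$ submanifold $S\subset\cP$ of dimension $k\ge1$. We write its members as $p_{\bt}$ in local coordinates $\bt$, and put $s=\nabla_{\bt}\log p_{\bt}$. Given an i.i.d.\ sample with empirical distribution $\hat p$, the maximum likelihood estimator (MLE) is a root of
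\begin{equation}
\label{eq:score}
\sum_x\big(\hat p(x)-p_{\bt}(x)\big)\,s(x)=0,
\end{equation}
and the BHHJ estimator is a root of
\begin{equation}
\label{eq:bhhj}
\sum_x\big(\hat p(x)-p_{\bt}(x)\big)\,p_{\bt}(x)^{\alpha}s(x)=0 .
\end{equation}
For $\alpha>0$, the extra factor reduces the weight of improbable letters. We allow every real $\alpha\ne0$.

The two metrics have matrices $G=\E_{\bt}[ss^\top]$ and $G^{(\alpha)}=\E_{\bt}[p_{\bt}^\alpha ss^\top]$. Let $K^{(\alpha)}$ be the covariance matrix of $p_{\bt}^\alpha s$ under $p_{\bt}$, and let
\begin{equation}
\label{eq:sandwich}
I^{(\alpha)}\coloneqq G^{(\alpha)}[K^{(\alpha)}]^{-1}G^{(\alpha)} .
\end{equation}
This is the matrix $I_1^{(\alpha)}$ of \cite{DK25}. In a smooth model, the asymptotic covariances of the MLE and the BHHJ estimator are $G^{-1}$ and $[I^{(\alpha)}]^{-1}$ \cite{BHHJ}. One always has $I^{(\alpha)}\le G$. We call $S$ \textit{$\alpha$-efficient} if $I^{(\alpha)}=G$ at every point of $S$.

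There are obvious examples. For a partition $\pi$ of $\cX$ into $|\pi|$ classes, let $\cP_\pi$ consist of the distributions that are constant on each class. We call $\cP_\pi$ a \textit{symmetry model}; $\cP$ itself is one. On $\cP_\pi$ both equations are solved by averaging $\hat p$ over the classes, so $\cP_\pi$ is $\alpha$-efficient for all $\alpha$. Since $\alpha$ is usually understood to trade efficiency for robustness, one might expect no other examples. The following is one.

\begin{example}
\label{ex:three}
For $0<\theta<1$, put $D=1-\theta+\theta^2$ and
\[
p_\theta=D^{-2}\big(\theta^2,\ (1-\theta)^2,\ \theta^2(1-\theta)^2\big).
\]
The score is
\[
s=\frac2D\Big(\frac{1-\theta^2}{\theta},\ -\frac{\theta(2-\theta)}{1-\theta},\ \frac{1-2\theta}{\theta(1-\theta)}\Big).
\]
With $\lambda=3\theta^2(1-\theta)^2/D^3$, all three entries of $(p_\theta-\lambda)s$ equal $2\theta(1-\theta^2)(2-\theta)(2\theta-1)/D^4$. Hence $G^{(1)}=\lambda G$ and $K^{(1)}=\lambda^2G$, and the model is $1$-efficient. At $\theta=1/3$ we have $p_\theta=(9,36,4)/49$ and $s\propto(16,-5,9)$, which give $I^{(1/2)}/G=900/901$. So the efficiency falls below one as $\alpha$ grows, and then returns to one.
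\end{example}

Efficiency imposes $k(d-1-k)$ first-order differential equations on the $d-1-k$ functions that describe $S$ as a graph. For $2\le k\le d-2$ this system is overdetermined. We show that it is nevertheless solvable, and we list all its solutions.

Section~\ref{sec:geometry} constructs coordinates that diagonalize both metrics. Section~\ref{sec:main} contains the main result, the classification of $\alpha$-efficient models (\textit{Theorem}~\ref{thm:main}), and shows that only symmetry models and their open subsets are efficient for two values of $\alpha$. Section~\ref{sec:bregman} treats other Bregman divergences, and Section~\ref{sec:summary} concludes.

Earlier work computes the loss of efficiency in particular models \cite{BHHJ,JHHB,PB}, or optimizes it against the breakdown point \cite{RBGB}. The sequel \cite{DK26} to \cite{DK25} characterizes the families that attain the generalized CRLB, which is a different condition from $I^{(\alpha)}=G$. Full efficiency is known for other procedures: minimum disparity estimators have it in all regular discrete models \cite{Lindsay}, and minimum dual divergence estimators equal the MLE on exponential families \cite{Bron}. To our knowledge, the efficient models of the BHHJ estimator have not been determined before.

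Several of our tools are borrowed. \textit{Proposition}~\ref{prop:criterion} is a form of Kruskal's criterion for least squares \cite{Kruskal} (cf.~\cite{Eguchi83}), and \textit{Proposition}~\ref{prop:spectrum} is a standard constrained eigenvalue problem \cite{Golub}. The use of critical values in \textit{Proposition}~\ref{prop:gradient} comes from the equations of chromatography, whose Riemann invariants are critical values of sums of the same special function \cite{FT}, \cite[Sec.~4]{Pavlov}. For $\alpha=1$, the bijectivity in \textit{Corollary}~\ref{cor:coordinates} is a case of Davis's theorem on polynomials with prescribed extrema \cite{Davis}; see \cite{FNR} for a related theorem on concave kernels. We prove what we use from these sources.

\section{Joint geometry of the Fisher-Rao and $\alpha$-Fisher information metrics}
\label{sec:geometry}
We identify a tangent vector with its e-representation \cite[Sec.~2.5]{AN}. Thus
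\[
T_p(\cP)=\{A\in\R^{\cX}\mid \E_p[A]=0\},
\]
the vector $A$ moves $p$ with velocity $pA$, and $T_p(S)$ is spanned by the components of $s$. Orthogonality always refers to the Fisher-Rao metric $\langle A,B\rangle=\E_p[AB]$.

The first two propositions hold for any \textit{weight}, by which we mean a real analytic $w:(0,1)\to(0,\infty)$ whose derivative has no zero. Write $W=w\circ p$. Define $G^{(w)}$, $K^{(w)}$, $I^{(w)}$ and $w$-efficiency as above, with $W$ in place of $p^\alpha$. The operator
\[
L_pA\coloneqq WA-\E_p[WA]
\]
on $T_p(\cP)$ satisfies $\langle L_pA,B\rangle=\E_p[WAB]$. It is therefore self-adjoint and positive definite. For $w(t)=t^\alpha$, it expresses the $\alpha$-Fisher information metric in terms of the Fisher-Rao metric.

\begin{proposition}
\label{prop:criterion}
At every $p=p_{\bt}\in S$ we have $I^{(w)}\le G$, and the following are equivalent.
\begin{enumerate}
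\item[(i)] $I^{(w)}=G$.
\item[(ii)] $T_p(S)$ is invariant under $L_p$.
\item[(iii)] For every distribution $\hat p$, the point $\bt$ solves \eqref{eq:score} if and only if it solves \eqref{eq:bhhj} with weight $W$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $T=T_p(S)$ and $v=L_ps$, componentwise. Then $K^{(w)}=\E_p[vv^\top]$ is invertible and $G^{(w)}=\E_p[sv^\top]$. The projection of $s$ onto $L_pT$ is $G^{(w)}[K^{(w)}]^{-1}v$, with covariance $I^{(w)}$. So $G-I^{(w)}$ is the covariance of the residual. It vanishes exactly when $T\subset L_pT$, that is, when $T=L_pT$.

The two equations in (iii) say that $\hat p/p-1$ is orthogonal to $T$ and to $L_pT$, respectively. These vectors fill a neighborhood of $0$ in $T_p(\cP)$, so (iii) is also equivalent to $T=L_pT$.
\end{proof}

A nonempty proper subset $C\subset\cX$ is a \textit{cut} of $p$ if
\[
\min_{x\in C}p(x)>\max_{x\notin C}p(x).
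\]
Let $U_C$ be the open set of distributions having $C$ as a cut. Let $\pi_p$ be the partition of $\cX$ into level sets of $p$. Then $p$ has $|\pi_p|-1$ cuts, and they are nested. Write $\cF_\pi$ for the space of functions that are constant on the classes of $\pi$, and put $F_p=\cF_{\pi_p}\cap T_p(\cP)$.

For $p\in U_C$, consider the open interval between $w(\min_Cp)$ and $w(\max_{\cX\setminus C}p)$. On it, $\lambda\mapsto\E_p[1/(W-\lambda)]$ has positive derivative and runs from $-\infty$ to $\infty$. So the interval contains a unique $\lambda_C$, analytic in $p\in U_C$, such that
\begin{equation}
\label{eq:secular}
Y_C\coloneqq\frac1{W-\lambda_C}\quad\text{satisfies}\quad\E_p[Y_C]=0 .
\end{equation}

\begin{proposition}
\label{prop:spectrum}
The vectors $Y_C$, for $C$ a cut of $p$, are eigenvectors of $L_p$ and form an orthogonal basis of $F_p$. If a subspace $T$ is invariant under $L_p$, then each $Y_C$ either lies in $T$ or is orthogonal to $T$.
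\end{proposition}
\begin{proof}
Since $WY_C=1+\lambda_CY_C$, we have $L_pY_C=\lambda_CY_C$. The $\lambda_C$ are distinct and there are $\dim F_p$ of them, which proves the first claim.

The orthogonal complement of $F_p$ consists of the functions that sum to zero on each level set of $p$. There $L_p$ is multiplication by $W$, and no value of $W$ equals a $\lambda_C$. Hence each $\lambda_C$ is a simple eigenvalue. The orthogonal projection onto $T$ commutes with $L_p$, so it sends $Y_C$ to $Y_C$ or to $0$.
\end{proof}

From here until Section~\ref{sec:bregman}, let $w(t)=t^\alpha$. Replace the logarithm in the logarithmic integral by $(v^\alpha-1)/\alpha$, the embedding used in \cite{DK25}:
\[
\li_\alpha(u)\coloneqq\mathrm{p.v.}\int_0^u\frac{\alpha\,\dd v}{v^\alpha-1},\qquad u>0,\ u\ne1 .
\]
For example, $\li_1(u)=\log|1-u|$ and $\li_2(u)=\log\big|\frac{1-u}{1+u}\big|$. The function $\li_\alpha$ decreases from $0$ to $-\infty$ on $(0,1)$. On $(1,\infty)$ it increases from $-\infty$ to a limit $\ell_\alpha$, which is $\infty$ for $\alpha\le1$ and $-\pi\cot(\pi/\alpha)$ for $\alpha>1$. For $p\in U_C$, define
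\begin{equation}
\label{eq:R}
R_C(p)\coloneqq\max_t\sum_{x\in\cX}\li_\alpha\big(t\,p(x)\big),
\end{equation}
where $1/\min_Cp<t<1/\max_{\cX\setminus C}p$.

\begin{proposition}
\label{prop:gradient}
$R_C$ is analytic on $U_C$, and $R_C<|C|\ell_\alpha$. Its Fisher-Rao gradient is a nonzero multiple of $Y_C$.
\end{proposition}
\begin{proof}
The sum in \eqref{eq:R} tends to $-\infty$ at both ends of the interval. Its derivative in $t$ is $\alpha t^{-\alpha}\E_p[1/(W-t^{-\alpha})]$. So the maximum is attained only at $t=\lambda_C^{-1/\alpha}$, which is analytic in $p$. The terms with $x\in C$ are less than $\ell_\alpha$, and the others are negative. Since the derivative in $t$ vanishes at the maximum,
\[
\dd R_C(A)=\sum_x\frac{\alpha t\,p(x)A(x)}{t^\alpha p(x)^\alpha-1}=\alpha t^{1-\alpha}\langle Y_C,A\rangle .\qedhere
\]
\end{proof}

A \textit{chain} $\cC$ is a family $C_1\subsetneq\dots\subsetneq C_m$ of nonempty proper subsets of $\cX$, where $m\ge0$. Its \textit{blocks} are $B_j=C_j\setminus C_{j-1}$ for $1\le j\le m+1$, with $C_0=\emptyset$ and $C_{m+1}=\cX$. Put
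\[
U_{\cC}=\cP\cap\bigcap_{j=1}^mU_{C_j},\qquad\Omega_{\cC}=\prod_{j=1}^m\big(-\infty,\,|C_j|\ell_\alpha\big).
\]
The next theorem says that the conditional distributions on the blocks and the values of the $R_{C_j}$ can be prescribed independently.

\begin{theorem}
\label{thm:chart}
The map
\[
\Psi(p)=\Big(\big(p(\cdot\mid B_j)\big)_{j=1}^{m+1},\ \big(R_{C_j}(p)\big)_{j=1}^m\Big)
\]
is an analytic diffeomorphism from $U_{\cC}$ onto $\prod_j\cP(B_j)\times\Omega_{\cC}$, where $\cP(B_j)$ is the open simplex on $B_j$.
\end{theorem}
\begin{proof}
Both sides have dimension $d-1$. Suppose $\dd\Psi(A)=0$. Then $A$ is constant on each block and orthogonal to every $Y_{C_j}$. By partial fractions, $\E_p[Af]=0$ for each
\[
f=\pm\prod_{j\in J}Y_{C_j},\qquad J\subset\{1,\dots,m\}.
\]
Such an $f$ has no zero and has constant sign on each block. Its sign changes between $B_j$ and $B_{j+1}$ exactly when $j\in J$. We may therefore choose $f$ with $Af\ge0$, and this forces $A=0$. So $\Psi$ is a local diffeomorphism.

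Now fix the conditional distributions. The corresponding subset of $U_{\cC}$ is parametrized by
\[
y_j=\log\frac{\min_{B_j}p}{\max_{B_{j+1}}p}\in(0,\infty),\qquad1\le j\le m .
\]
The map $y\mapsto(R_{C_j})_j$ is a local diffeomorphism from $(0,\infty)^m$ to $\Omega_{\cC}$. We claim that it is proper. Take a sequence whose image stays in a compact subset of $\Omega_{\cC}$.

Suppose $y_j\to\infty$ along a subsequence. In \eqref{eq:R}, let $t$ be the geometric mean of the endpoints. Then $tp(x)\ge e^{y_j/2}$ on $C_j$ and $tp(x)\le e^{-y_j/2}$ elsewhere. Hence $R_{C_j}\to|C_j|\ell_\alpha$, which is impossible.

So all $y_j$, and hence all ratios $p(x)/p(x')$, are bounded. Every term of \eqref{eq:R} is then bounded above, uniformly in $t$. The term of a least probable letter of $C_j$ is at most $\li_\alpha(e^{y_j})$. Thus
\begin{equation}
\label{eq:gap}
y_j\to0\ \Longrightarrow\ R_{C_j}\to-\infty ,
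\end{equation}
and the $y_j$ are also bounded away from $0$. This proves the claim.

A proper local diffeomorphism between connected manifolds is a covering map. Since $\Omega_{\cC}$ is simply connected, our map is bijective. Hence so is $\Psi$.
\end{proof}

A \textit{chamber} is a set $\{p\in\cP\mid p(x_1)>\dots>p(x_d)\}$, for an ordering $x_1,\dots,x_d$ of $\cX$. On it we write $R_a$, $Y_a$ and $\lambda_a$ for the objects attached to the cut $\{x_1,\dots,x_a\}$.

\begin{corollary}
\label{cor:coordinates}
On each chamber, $(R_1,\dots,R_{d-1})$ is a global coordinate system with range $\prod_a(-\infty,a\ell_\alpha)$. In these coordinates the Fisher-Rao and $\alpha$-Fisher information metrics are both diagonal, with $g^{(\alpha)}_{aa}=\lambda_ag_{aa}$.
\end{corollary}
\begin{proof}
Apply \textit{Theorem}~\ref{thm:chart} with singleton blocks. The gradients of the coordinates are orthogonal, so $\partial/\partial R_a$ is a multiple of the eigenvector $Y_a$.
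\end{proof}

\section{Classification of the efficient models}
\label{sec:main}
Let $\pi$ be a partition, $\cC$ a chain whose $m$ members are unions of classes of $\pi$, and $\br\in\Omega_{\cC}$. Define
\[
M_\alpha(\pi,\cC,\br)\coloneqq\{p\in\cP_\pi\cap U_{\cC}\mid R_{C_j}(p)=r_j\text{ for all }j\}.
\]
For $m=0$ this is $\cP_\pi$. By \textit{Theorem}~\ref{thm:chart}, a member is specified by choosing on each block any positive conditional distribution that is constant on the classes of $\pi$. The masses of the blocks are then determined by $\br$.

\begin{theorem}
\label{thm:main}
Let $\alpha\ne0$. Each $M_\alpha(\pi,\cC,\br)$ is an analytic submanifold, closed in $\cP$ and diffeomorphic to $\R^{|\pi|-1-m}$. A model is $\alpha$-efficient if and only if it is an open subset of one of these manifolds. The triple $(\pi,\cC,\br)$ is determined by the model.
\end{theorem}
\begin{proof}
Write $M=M_\alpha(\pi,\cC,\br)$. \textit{Theorem}~\ref{thm:chart} identifies $M$ with a product of open simplices of total dimension $|\pi|-1-m$. Along a sequence in $M$ that converges in $\cP$, the ratios $p(x)/p(x')$ are bounded. So \eqref{eq:gap} applies and keeps the limit in $U_{\cC}$. Hence $M$ is closed.

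By \textit{Proposition}~\ref{prop:gradient}, at each $p\in M$ there is an orthogonal decomposition
\begin{equation}
\label{eq:TM}
\cF_\pi=\R1\oplus T_p(M)\oplus\spn\{Y_C\mid C\in\cC\}.
\end{equation}
Since $W\in\cF_\pi$, the self-adjoint operator $L_p$ preserves $\cF_\pi\cap T_p(\cP)$. It also preserves the last summand, and therefore $T_p(M)$. By \textit{Proposition}~\ref{prop:criterion}, every model that is open in $M$ is $\alpha$-efficient.

Conversely, let $S$ be $\alpha$-efficient of dimension $k$. By \textit{Propositions}~\ref{prop:criterion} and~\ref{prop:spectrum}, the projection of $Y_C/\|Y_C\|$ onto $T_q(S)$ has norm $0$ or $1$ at each $q\in S\cap U_C$. This norm is continuous in $q$. So the property $Y_C\perp T_q(S)$ is locally constant on $S\cap U_C$.

Call $q\in S$ \textit{regular} if $\pi_{q'}=\pi_q$ for all $q'\in S$ near $q$. The partition $\pi_{q'}$ always refines $\pi_q$ for $q'$ near $q$. Thus in any nonempty open subset of $S$, a point that maximizes $|\pi_q|$ is regular, and regular points are dense. For regular $q$, let $\cC_q$ be the chain of cuts $C$ of $q$ with $Y_C\perp T_q(S)$. Since $T_q(S)\subset F_q$, \textit{Proposition}~\ref{prop:spectrum} gives
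\begin{gather}
\cF_{\pi_q}=\R1\oplus T_q(S)\oplus\spn\{Y_C\mid C\in\cC_q\},\label{eq:TS}\\
|\pi_q|-|\cC_q|=k+1.\label{eq:count}
\end{gather}

Choose $p_0$ maximizing $|\pi_{p_0}|$ over all of $S$. Put $\pi=\pi_{p_0}$, $\cC=\cC_{p_0}$ and $r_j=R_{C_j}(p_0)$, and let $M$ be the resulting manifold. It has dimension $k$. The set
\[
Z=\{p\in S\cap M\mid T_p(S)=T_p(M)\}
\]
contains $p_0$ by \eqref{eq:TM} and \eqref{eq:TS}. It is closed in $S$, because $M$ is closed and tangent spaces vary continuously. We show that it is also open.

Let $p\in Z$, and let $O$ be a connected open neighborhood of $p$ in $S\cap U_{\cC}$. For $C\in\cC$, the vector $Y_C$ is orthogonal to $S$ at $p$, hence throughout $O$. Therefore $R_{C_j}=r_j$ on $O$. If $q\in O$ is regular, then $\cC_q\supset\cC$ and $|\pi_q|\le|\pi|$. By \eqref{eq:count}, this forces $\cC_q=\cC$. Consider the subspace
\[
\R1\oplus T_q(S)\oplus\spn\{Y_C(q)\mid C\in\cC\},\qquad q\in O .
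\]
It depends continuously on $q$, and by \eqref{eq:TS} it equals $\cF_{\pi_q}$ on a dense set. There are finitely many partitions and $O$ is connected, so this subspace is constant. At $p$ it equals $\cF_\pi$, by \eqref{eq:TM}. Hence $\pi_q=\pi$ for all regular $q\in O$, and by density $O\subset\cP_\pi$. It follows that $O\subset M$. The dimensions agree, so $O\subset Z$.

As $S$ is connected, $Z=S$, and $S$ is open in $M$.

Finally, suppose $S$ is open in any $M_\alpha(\pi,\cC,\br)$. By \textit{Theorem}~\ref{thm:chart}, the points with $\pi_p=\pi$ form a dense open subset of $S$, which determines $\pi$. The tangent space at such a point determines $\cC$ through \eqref{eq:TM}, and the point itself determines $\br$.
\end{proof}

In particular, every efficient $C^1$ model is analytic and has a unique maximal efficient extension of the same dimension.

\begin{corollary}
\label{cor:count}
If $p$ has $d$ distinct entries, exactly $\binom{d-1}{k}$ maximal $\alpha$-efficient models of dimension $k$ pass through $p$.
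\end{corollary}
\begin{proof}
The partition must consist of singletons. The chain is any choice of $d-1-k$ of the $d-1$ cuts of $p$.
\end{proof}

\begin{corollary}
\label{cor:exponential}
Let $S=\{p_{\bt}\propto\exp(h+\bt^\top f)\mid\bt\in\R^k\}$ be a minimal exponential family. Either $S$ is a symmetry model, or $I^{(\alpha)}(\bt)\ne G(\bt)$ for almost every $\bt$.
\end{corollary}
\begin{proof}
If equality holds on a set of positive measure, it holds everywhere by analyticity. Then $S$ is open in some $M_\alpha(\pi,\cC,\br)$. Suppose $\cC$ has a member $C$. For $x\in C$ and $x'\notin C$, the function $\log(p_{\bt}(x)/p_{\bt}(x'))$ is affine and positive on $\R^k$, hence constant. This makes $p_{\bt}$ constant, a contradiction. So $S$ is open in $\cP_\pi$. It is also closed, being an affine subspace in log-ratio coordinates. Hence $S=\cP_\pi$.
\end{proof}

\begin{example}
For $\alpha=1$, the BHHJ estimator minimizes $\sum_x(\hat p(x)-p_{\bt}(x))^2$. The numbers $e^{R_C}$ are the absolute values of the polynomial
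\[
t\mapsto\prod_x\big(1-t\,p(x)\big)
\]
at its extrema between consecutive distinct roots. So unweighted least squares is fully efficient exactly on the open subsets of models defined by imposing ties and fixing some of these extremal values. \textit{Example}~\ref{ex:three} is the curve $R_{\{1,2\}}=0$, with the extremum at $t=D^3/(\theta^2(1-\theta)^2)$.
\end{example}

We next show that the return to full efficiency seen in \textit{Example}~\ref{ex:three} can happen only once.

\begin{theorem}
\label{thm:once}
Let $p\in S$, and suppose that $T_p(S)$ neither contains $F_p$ nor is orthogonal to it. (This holds whenever $p$ has distinct entries and $k<d-1$.) Then $I^{(\alpha)}=G$ at $p$ for at most one $\alpha\neq0$. Consequently, a model that is efficient for two nonzero values of $\alpha$ is an open subset of a symmetry model.
\end{theorem}
\begin{proof}
Suppose $T=T_p(S)$ is invariant under the operators $L$ and $L'$ of two distinct nonzero exponents $\alpha$ and $\beta$. We show that $F_p\subset T$ or $F_p\perp T$. If $p$ takes at most two values, then $\dim F_p\le1$ and this follows from \textit{Proposition}~\ref{prop:spectrum}.

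Otherwise put $f=p^\alpha-\E_p[p^\alpha]$ and $h=p^\beta-\E_p[p^\beta]$. These are linearly independent, since by Rolle's theorem a nontrivial combination of $1,t^\alpha,t^\beta$ has at most two positive zeros. From $L'A=p^\beta A-\langle h,A\rangle$ we get
\[
LL'A=p^{\alpha+\beta}A-\E_p[p^{\alpha+\beta}A]-\langle h,A\rangle f,
\]
and therefore
\[
(LL'-L'L)A=\langle f,A\rangle h-\langle h,A\rangle f .
\]
This commutator is skew-adjoint and nonzero, and it preserves both $T$ and $T^\perp$. It is nonzero on one of them, say $T'$. A nonzero skew-adjoint operator has rank at least two, so $f,h\in T'$. For each eigenvector $Y_C$ of $L$ we have $\langle f,Y_C\rangle=\E_p[p^\alpha Y_C]=1$. Thus $Y_C$ is not orthogonal to $T'$, and \textit{Proposition}~\ref{prop:spectrum} gives $F_p\subset T'$.

For the last claim, take the point $p_0$ in the proof of \textit{Theorem}~\ref{thm:main}. There $0\ne T_{p_0}(S)\subset F_{p_0}$, so $T_{p_0}(S)=F_{p_0}$ and the chain is empty.
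\end{proof}

\begin{remark}
\label{rem:gamma}
The classification also covers the minimum $\gamma$-divergence estimator \cite{JHHB,FE}. Its estimating function is
\[
v=p^\gamma\big(s-\E_p[p^\gamma s]/\E_p[p^\gamma]\big).
\]
We have $\E_p[v]=0$ and $L_pv=s$, where $L_p$ has weight $t^{-\gamma}$. By the proof of \textit{Proposition}~\ref{prop:criterion}, this estimator is efficient exactly when $T_p(S)$ is invariant under $L_p^{-1}$. Its maximal efficient models are therefore the $M_{-\gamma}(\pi,\cC,\br)$.
\end{remark}

\begin{remark}
In \cite{DK25}, the matrix \eqref{eq:sandwich} is also formed from the joint law of $n$ observations and denoted $I_n^{(\alpha)}$. For $n\ge2$, the equality $I^{(\alpha)}_n=nG$ forces $p$ to be uniform. Indeed, \textit{Proposition}~\ref{prop:criterion} on $\cX^n$ gives an eigenvector in the tangent space. That is, for some nonzero $A\in T_p(S)$ and constants $\lambda,\kappa$,
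\[
\Big(\prod_iW(x_i)-\lambda\Big)\sum_iA(x_i)=\kappa\quad\text{on }\cX^n .
\]
Choose $x,y$ with $A(x)>0>A(y)$, and use $j$ copies of $x$ and $n-j$ copies of $y$. The first factor is monotone in $j$. If $\kappa\ne0$, it equals $\kappa/(jA(x)+(n-j)A(y))$, which is not monotone when $n\ge2$. So $\kappa=0$. Then $W(z)^n=\lambda$ if $A(z)\ne0$, and $W(x)^{n-1}W(z)=\lambda$ if $A(z)=0$. Hence $W$ is constant.
\end{remark}

\section{Efficient models for other Bregman divergences}
\label{sec:bregman}
The minimum Bregman divergence estimator with generator $\varphi$ solves \eqref{eq:bhhj} with weight $w(t)=t\varphi''(t)$, and its asymptotic covariance is $[I^{(w)}]^{-1}$ \cite{DK26}. Every weight has efficient curves, namely the integral curves of the vector fields $Y_a$ in a chamber. Higher dimensions single out the power weights and their close relatives.

\begin{theorem}
\label{thm:bregman}
Let $d\ge5$ and let $w$ be a weight.
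\begin{enumerate}
\item[(a)] Suppose $w$ is a fractional linear function of $\log t$, or of $t^\alpha$ for some real $\alpha\neq0$. Then through every distribution with distinct entries there pass exactly $\binom{d-1}{k}$ germs of $w$-efficient models of each dimension $k$.
\item[(b)] For every other weight, the union of all $w$-efficient models of dimensions $2,\dots,d-2$ has Lebesgue measure zero in $\cP$.
\end{enumerate}
\end{theorem}

Define an analytic function $Q$ on the range of $w$ by $Q(w(t))=tw'(t)$. On a chamber, let $\omega_c=\sum_xY_c(x)\,\dd p(x)$, so that $\omega_c(A)=\langle Y_c,A\rangle$. The obstruction to efficient models turns out to be a third divided difference of $Q$.

\begin{proposition}
\label{prop:obstruction}
For distinct $a,b,c$,
\begin{equation}
\label{eq:domega}
\dd\omega_c(Y_a,Y_b)=\frac{(\lambda_b-\lambda_a)\,\Gamma_{abc}}{(\lambda_c-\lambda_a)(\lambda_c-\lambda_b)},
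\end{equation}
where
\begin{equation}
\label{eq:Gamma}
\Gamma_{abc}\coloneqq\E_p[Q(W)Y_aY_bY_c]=\E_p\big[Q[W,\lambda_a,\lambda_b,\lambda_c]\big].
\end{equation}
\end{proposition}
\begin{proof}
We have $\dd Y_c(x)=Y_c(x)^2\big(\dd\lambda_c-w'(p(x))\,\dd p(x)\big)$. Hence $\dd\omega_c=\dd\lambda_c\wedge\eta$, where $\eta(A)=\E_p[Y_c^2A]$. Put $N=\E_p[Y_c^2]$. The identity
\begin{equation}
\label{eq:resolvent}
Y_c-Y_a=(\lambda_c-\lambda_a)Y_aY_c
\end{equation}
and orthogonality give $\eta(Y_a)=N/(\lambda_c-\lambda_a)$. Differentiating $\E_p[Y_c]=0$ in the direction $Y_a$ gives
\[
N\,\dd\lambda_c(Y_a)=\E_p[Q(W)Y_c^2Y_a]=\frac{\E_p[Q(W)Y_c(Y_c-Y_a)]}{\lambda_c-\lambda_a}.
\]
The same formulas hold with $b$ in place of $a$. Thus
\[
\dd\omega_c(Y_a,Y_b)=\frac{\E_p[Q(W)Y_c(Y_b-Y_a)]}{(\lambda_c-\lambda_a)(\lambda_c-\lambda_b)},
\]
and \eqref{eq:domega} follows from \eqref{eq:resolvent} for the pair $a,b$. The two integrands in \eqref{eq:Gamma} differ by a linear combination of $Y_a,Y_b,Y_c$, which has mean zero.
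\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bregman}]
With $\tau=\log t$ we have $\dd w/\dd\tau=Q(w)$ on $(-\infty,0)$. For the weights in (a), direct differentiation shows that $Q$ is a polynomial of degree at most two. Conversely, let $Q$ be such a polynomial. If it has degree one or two distinct real roots, then $w$ is fractional linear in some $e^{\alpha\tau}$. If it is constant or has a double root, then $w$ is fractional linear in $\tau$. Nonreal roots are impossible, since the solution would have poles in $(-\infty,0)$. So (a) describes exactly the weights with $Q'''\equiv0$.

By \textit{Propositions}~\ref{prop:criterion} and~\ref{prop:spectrum} and continuity, the $w$-efficient models in a chamber are the integral manifolds of the plane fields $\spn\{Y_a\mid a\in J\}$ with $|J|=k$. They are smooth, since each is locally a graph whose derivative is a smooth function of position. If $Q'''\equiv0$, then every $\Gamma_{abc}$ vanishes. By \eqref{eq:domega} and the Frobenius theorem, all these plane fields are integrable. This proves (a).

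Now let $Q'''\not\equiv0$. If $2\le k\le d-2$, we can choose distinct $a,b\in J$ and $c\notin J$. On an integral manifold $\omega_c$ restricts to zero, so $\dd\omega_c$ does too, and $\Gamma_{abc}=0$ there. Each $\Gamma_{abc}$ is analytic, and the chambers are connected and cover $\cP$ up to a null set. It therefore suffices to show that no $\Gamma_{abc}$ vanishes on a whole chamber. Suppose that one does.

Put $w_0=w(1/d)$. For some $\nu\ge3$ and $\kappa\ne0$,
\[
Q(w_0+z)=(\text{quadratic in }z)+\kappa z^\nu+O(z^{\nu+1}).
\]
Let $u\in\R^{\cX}$ have distinct entries with sum zero, ordered so that $p=1/d+\varepsilon u/w'(1/d)$ lies in the chamber for small $\varepsilon>0$. Put $P(z)=\prod_x(z-u_x)$. Then $W=w_0+\varepsilon u+O(\varepsilon^2)$. After rescaling, \eqref{eq:secular} tends to the equation $\sum_x1/(u_x-\xi)=0$. Hence $\lambda_j=w_0+\varepsilon\xi_j+o(\varepsilon)$, where $\xi_1,\dots,\xi_{d-1}$ are the zeros of $P'$. Letting $\varepsilon\to0$ in $\varepsilon^{3-\nu}\Gamma_{abc}=0$ gives
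\begin{equation}
\label{eq:H}
\sum_xh(u_x,\xi_a,\xi_b,\xi_c)=0,
\end{equation}
where the polynomial $h$ is the third divided difference of $z^\nu$.

We claim that \eqref{eq:H} then holds for every triple of distinct indices. The power sums of $u$ are polynomials in the coefficients of $P$. They are therefore polynomials in $(\xi,P(0))$ that are symmetric in $\xi$. So the left side of \eqref{eq:H} is a polynomial in $(\xi,P(0))$. Simple real roots persist under perturbation, so as $u$ varies, $(\xi,P(0))$ covers an open subset of $\{\sum_j\xi_j=0\}\times\R$. The polynomial thus vanishes on this whole space, and permuting the $\xi_j$ proves the claim.

Fix $u$ with $d-1\ge4$ positive entries, and put $y_j=1/(u-\xi_j)\in\R^{\cX}$. Each $y_j$ has sum zero. As in \eqref{eq:resolvent}, the $y_j$ are then mutually orthogonal for the standard inner product. So the $d-3$ vectors $y_1y_2y_j$, $3\le j\le d-1$, are linearly independent. The computation in \eqref{eq:Gamma} shows that they are orthogonal to $1$, $u$ and $u^2$, and by \eqref{eq:H} also to $u^\nu$. Hence $1,u,u^2,u^\nu$ are linearly dependent. This gives a nonzero polynomial with at most four terms and at least four positive zeros, contrary to Descartes' rule of signs. This proves (b).
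\end{proof}

\begin{example}
Besides the BHHJ weights, case (a) contains the Fermi-Dirac and Bose-Einstein weights $1/(1\mp t)$. The B-exponential divergence \cite{MMB} has $w(t)\propto te^{\beta t}$. For $\beta>0$ one finds $Q'(w(t))=1+\beta t+\beta t/(1+\beta t)$. This is not an affine function of $w(t)$, so that divergence falls under case (b).
\end{example}

\section{Summary and Concluding Remarks}
\label{sec:summary}
We determined all models on a finite alphabet for which the asymptotic covariance of the BHHJ estimator equals the classical CRLB. They are the open subsets of the manifolds $M_\alpha(\pi,\cC,\br)$. Inside a chamber, these are the coordinate slices of a single coordinate system that is orthogonal for both the Fisher-Rao and the $\alpha$-Fisher information metrics. Only the symmetry models among them are exponential families or remain efficient for another nonzero $\alpha$. Changing the sign of $\alpha$ gives the answer for the $\gamma$-divergence.

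Full efficiency has a consequence for robustness. By \textit{Proposition}~\ref{prop:criterion}, on an efficient model the equations \eqref{eq:score} and \eqref{eq:bhhj} have the same roots for every sample, contaminated or not. The two estimators can then differ only in the choice among several roots. We have not determined when the two objective functions select the same root. The case $d=4$ of \textit{Theorem}~\ref{thm:bregman}(b) and the classification on countably infinite alphabets also remain open.

\end{document}
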